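\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\def\arXiv#1{\href{http://arxiv.org/abs/#1}{arXiv:#1}}
\def\smallsection#1{\smallskip\noindent\textbf{#1}.}
\let\epsilon=\varepsilon
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathbb L}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title[A priori bounds and the $r^{3/2}$ law]{Model Order Reduction for Delay Equations: A Priori Bounds and the $r^{3/2}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

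\begin{document}

\begin{abstract}
We consider stable single-input single-output systems with one discrete delay whose state operator is bounded, or is a bounded perturbation of a nonpositive self-adjoint operator. For every $r$ above a threshold that depends only on the delay and the norms of the bounded parts, we construct a stable reduced model with $r$ states and the same delay. Its $\mathscr{}H^\infty$ error is at most a constant times the sum of the Hankel singular values beyond the index $cr^{3/2}$, plus a remainder that is exponentially small in $r$ (in $\sqrt r$ if the self-adjoint part is present). No small-gain condition or matrix inequality is assumed. The index is optimal up to the constant $c$. If the delay may be chosen freely, the least number of states with which stable delay systems approximate a given stable, strictly proper, scalar rational function of degree $n$ arbitrarily well is always of order $n^{2/3}$.
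\end{abstract}

\maketitle

\section{Introduction}

This article is about the number of states that a reduced model needs when it is allowed to contain a delay. The systems to be reduced are
\begin{equation}
\label{eq:full}
\varphi'(t)=A\varphi(t)+N\varphi(t-\tau)+Bu(t),\qquad y(t)=C\varphi(t),
\end{equation}
on a real separable Hilbert space $K$, with scalar input $u$, scalar output $y$ and zero initial data. Here $B\in K$, $C\in K^*$, and $N$ is bounded. The reduced models are real systems of the same form,
\begin{equation}
\label{eq:red}
x'(t)=\tilde Ax(t)+\tilde Nx(t-\tau)+\tilde Bu(t),\qquad \tilde y(t)=\tilde Cx(t),\qquad x(t)\in\mathbb R^r .
\end{equation}
Throughout, \emph{stable} means that the homogeneous equation is exponentially stable. We measure the error by the $H^\infty$ distance of the transfer functions, which is the $L^2$ gain of the error system on the infinite horizon.

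\medskip

For delay-free reduced models the situation is well understood. No model of order $r$ has an error below the Hankel singular value $\sigma_{r+1}$, and \emph{balanced truncation} gives a stable model with error at most $2\sum_{j>r}\sigma_j$ \cite{GCP,GO}. Reis \cite{Reis} recently made this computable for delay systems without discretizing the history. However, the delay is lost, and the Hankel singular values of a delay system typically decay only algebraically \cite{GLP}.

Less is known about methods that keep the delay. Becker and Richter \cite{BR}, building on \cite{GDBA}, balance \eqref{eq:full} with the Gramians of an associated bilinear system; see also \cite{WSY}. They bound the error by the trace norm of the difference of the full and reduced Hankel operators. This bound is a posteriori. For \eqref{eq:full} it concerns a finite horizon $T_0$, and it requires $\sqrt{T_0}\|N\|$ to be small. Position balancing \cite{JDM} and interpolation \cite{PPS} produce delay models but do not guarantee their stability. The methods of \cite{WMB,BCW,NBW} guarantee stability and an error bound when a small-gain condition or a system of matrix inequalities is satisfied.

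This leaves two questions. Does stability of \eqref{eq:full} alone yield stable delay-preserving models with an a priori bound? And how much does one gain by having a delay in the reduced model? We answer both. Since \eqref{eq:red} has about $r^2$ parameters, one might expect it to be worth $r^2$ delay-free states. We show that a \emph{stable} system \eqref{eq:red} is worth $r^{3/2}$ of them, up to constant factors.

\subsection{Outline of the article}
\begin{itemize}
\item Section \ref{sec:nut} describes the construction and realizes piecewise exponential kernels with few states.
\item In Section \ref{sec:slow} we compress about $r^{3/2}$ slow poles into a stable delay system with $r$ states.
\item Section \ref{sec:proof1} contains the proof of Theorem \ref{theo:main}.
\item In Section \ref{sec:lower} we show that a stable delay system has low numerical rank at low and at high frequencies.
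\item Theorems \ref{theo:rate} and \ref{theo:sharp} are proved in Section \ref{sec:proof23}.
\item Section \ref{sec:ex} treats oscillator rings, delayed diffusion and fractional memory.
\end{itemize}

\subsection{Main results}

Let $\D_r(\tau)$ be the set of transfer functions of stable systems \eqref{eq:red}, and let $\D_r:=\bigcup_{\tau>0}\D_r(\tau)$. Distances between transfer functions are taken in $H^\infty$. Let $\varphi_B$ solve \eqref{eq:full} with $u=0$, $\varphi_B(0)=B$ and zero history. The impulse response is $h=C\varphi_B$, and the transfer function is $G=\hat h$. For $T\ge0$ we define the \emph{shifted Hankel operator} on $L^2(0,\infty)$ by
\[
(H_Tv)(t):=\int_0^\infty h(T+t+t')\,v(t')\,dt' .
\]
The numbers $\sigma_j(H_0)$ are the usual Hankel singular values. Since $H_{T+T'}$ is $H_T$ followed by a left shift, each $\sigma_j(H_T)$ is nonincreasing in $T$.

\begin{ass}
\label{ass}
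The system \eqref{eq:full} is stable, and $A=A_0+A_1$, where $A_0$ is self-adjoint and nonpositive (possibly zero, possibly unbounded) and $A_1$ is bounded. We put
\[
L:=1+\tau(\|A_1\|+\|N\|),\qquad M:=\|G\|_\infty+\tau\|C\|\sup_{t\ge0}\|\varphi_B(t)\| .
\]
\end{ass}

Every stable finite-dimensional system satisfies this assumption. In the three theorems below, $c_1>0$ is a small and $c_2$ a large absolute constant.

\begin{theo}[A priori bound with the delay preserved]
\label{theo:main}
Under Assumption \ref{ass}, for every integer $r\ge c_2L^2$ there is $\tilde G\in\D_r(\tau)$ such that
\begin{equation}
\label{eq:main}
\|G-\tilde G\|_\infty\le c_2\sum_{j>c_1r^{3/2}}\sigma_j(H_{c_1r\tau})+c_2M\epsilon_r ,
\end{equation}
where $\epsilon_r=e^{-c_1r}$ if $A_0=0$, and $\epsilon_r=e^{-c_1\sqrt r}$ in general.
\end{theo}

Compared with balanced truncation, the sum starts at $c_1r^{3/2}$ rather than $r$, and it involves only the impulse response after time $c_1r\tau$. For a fixed system the sum decays exponentially in $r$, see \eqref{eq:decay}. The constants depend neither on $\dim K$ nor on the distance of the characteristic roots from the imaginary axis.

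The second result shows that the gain in the index is present for every rational function, and that it is never larger.

\begin{theo}[States versus delay]
\label{theo:rate}
Let $R$ be a real, stable, strictly proper scalar rational function of McMillan degree $n\ge1$.
\begin{enumerate}
\item If $r\ge c_2$, $n\le c_1r^{3/2}$, and all poles $\lambda$ of $R$ satisfy $\tau|\lambda|\le c_1\sqrt r$, then
\[
\dist(R,\D_r(\tau))\le e^{-c_1r}\|R\|_\infty .
\]
\item The least $r$ with $\dist(R,\D_r)=0$ lies between $c_1n^{2/3}$ and $c_2n^{2/3}$.
\end{enumerate}
\end{theo}

Part (1) applies even when all $n$ Hankel singular values of $R$ are equal, in which case no delay-free model of lower order is useful. The upper bound in part (2) is obtained by letting $\tau\to0$.

\begin{theo}[Sharpness]
\label{theo:sharp}
\leavevmode
\begin{enumerate}
\item For all $r\ge1$ and $\tau>0$ there is a stable system \eqref{eq:full} with $N=0$, $A_0=0$, $L\le2$, $M\le2$ and $\dim K\le c_2r^{3/2}$, for which $\dist(G,\D_r)\ge1/4$.
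\item Let $G_\alpha(s)=(1+s)^{-\alpha}$ with $0<\alpha<1$. There are $a_\alpha,b_\alpha>0$ such that for all large $r$
\[
\exp(-b_\alpha r^{3/4})\le\dist(G_\alpha,\D_r)\le\exp(-a_\alpha r^{3/4}).
\]
\end{enumerate}
\end{theo}

By part (1), the index $c_1r^{3/2}$ in \eqref{eq:main} cannot be replaced by $c_2r^{3/2}$, even if the reduced model may use a different delay. In part (2), the corresponding exponent for delay-free models is $r^{1/2}$.

\begin{rem}
The constants are far from optimized, and we make no claim about numerical conditioning. The reduced matrices are not projections of the original ones, and they can have very large entries. Several inputs and outputs can be treated entry by entry, which multiplies the order by the number of entries. Our sharpness statements concern scalar transfer functions.
\end{rem}

\subsection*{Notation}
We write $f\lesssim g$ or $f=\mathcal O(g)$ when the implied constant is absolute. A hat denotes the Laplace transform, $\mathbb C_+$ is the open right half-plane, and $\|\cdot\|_{\TC}$ is the trace norm. If $w\in L^1\cap L^2(0,\infty)$ has a trace class Hankel operator $H$, then \cite[Theorem 2.1]{GCP}
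\begin{equation}
\label{eq:GCP}
\|H\|\le\|\hat w\|_\infty\le\|w\|_{L^1}\le2\|H\|_{\TC}.
\end{equation}
In particular, $\|w\|_{L^1}\le2n\|\hat w\|_\infty$ when $\hat w$ is rational of degree $n$. The Laplace transform $\mathcal L$, regarded as an operator on $L^2(0,\infty)$, is self-adjoint with norm $\sqrt\pi$. The system \eqref{eq:red} is stable if and only if its characteristic function $\det(s-\tilde A-e^{-s\tau}\tilde N)$ has no zero in $\overline{\mathbb C_+}$ \cite{HV}.

\section{The reduction in a nutshell}
\label{sec:nut}

Measuring time in units of $\tau$ replaces $(A,N,B,\tau)$ by $(\tau A,\tau N,\tau B,1)$. It changes neither $L$ and $M$, nor $H^\infty$ norms, nor Hankel singular values. We therefore take $\tau=1$ in the constructions.

We cut the impulse response at a time $m\approx r/9$. The initial part is analytic between consecutive integers, and we approximate it piece by piece. The remaining part is close to a sum of $\mathcal O(m^{3/2})$ exponentials with exponents of size $\mathcal O(\sqrt m)$. Such a sum can be predicted exactly from its past on an interval of length $m$, and the prediction kernel can be taken piecewise polynomial of degree less than $m$, times $e^{-t}$. The two approximations are then connected in parallel, using $\D_r(1)+\D_{r'}(1)\subset\D_{r+r'}(1)$.

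\begin{defi}
Let $\mathcal E$ be a finite-dimensional space of real, decaying exponential polynomials which is closed under differentiation. For $b\in\mathbb N$, the space $\mathcal S(\mathcal E,b)$ consists of the functions on $(0,\infty)$ that vanish on $(b,\infty)$ and agree on each interval $(k,k+1)$, $0\le k<b$, with some element of $\mathcal E$.
\end{defi}

Such a kernel has $b\dim\mathcal E$ coefficients, but it can be realized with $\mathcal O(b+\dim\mathcal E)$ states. The realization below is a variant of the controller form for two-variable systems \cite{KLMK}, and the saving is the one familiar from polynomial evaluation \cite{PS}.

\begin{lemm}
\label{lem:real}
Let $a=\dim\mathcal E$ and $\phi,\psi\in\mathcal S(\mathcal E,b)$. If $1-\hat\phi$ has no zero in $\overline{\mathbb C_+}$, then $\hat\psi/(1-\hat\phi)$ lies in the closure of $\D_{a+2b}(1)$.
\end{lemm}

\begin{proof}
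Write a basis of $\mathcal E$ as a column $e^{tF}g$, where $F$ is a real Hurwitz matrix of size $a$. Integration over the unit intervals gives real row vectors $p_k,q_k$ with
\[
\hat\phi(s)=\sum_{k=0}^be^{-ks}p_k(s-F)^{-1}g,\qquad
\hat\psi(s)=\sum_{k=0}^be^{-ks}q_k(s-F)^{-1}g .
\]
For $\beta>0$, consider the system with states $x\in\mathbb R^a$ and $\eta_k,\zeta_k\in\mathbb R$, $1\le k\le b$, given by
\begin{align*}
x'(t)&=Fx(t)+g\,\bigl(u(t)+p_0x(t)+\eta_1(t)\bigr),\qquad \tilde y(t)=q_0x(t)+\zeta_1(t),\\
\eta_k'(t)&=\beta\bigl(-\eta_k(t)+\eta_{k+1}(t-1)+p_kx(t-1)\bigr),\\
\zeta_k'(t)&=\beta\bigl(-\zeta_k(t)+\zeta_{k+1}(t-1)+q_kx(t-1)\bigr),
\end{align*}
where $\eta_{b+1}=\zeta_{b+1}=0$. This system has the form \eqref{eq:red}. Let $\hat\phi_\beta$ and $\hat\psi_\beta$ be obtained from the two sums above by replacing $e^{-s}$ with $z_\beta=\beta e^{-s}/(s+\beta)$. The transfer function is $\hat\psi_\beta/(1-\hat\phi_\beta)$. The system is a rank-one feedback around a block triangular one, so its characteristic function is $\det(s-F)(s+\beta)^{2b}(1-\hat\phi_\beta(s))$.

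On $\overline{\mathbb C_+}$ we have $|z_\beta^k-e^{-ks}|\le k|s|/\beta$, and $(1+|s|)\|(s-F)^{-1}\|$ is bounded there. Hence $\hat\phi_\beta\to\hat\phi$ and $\hat\psi_\beta\to\hat\psi$ uniformly on $\overline{\mathbb C_+}$ as $\beta\to\infty$. Since $\hat\phi$ vanishes at infinity, $|1-\hat\phi|$ is bounded below on $\overline{\mathbb C_+}$. So the system is stable for large $\beta$, and its transfer function converges to $\hat\psi/(1-\hat\phi)$.
\end{proof}

\section{Delay models for slow poles}
\label{sec:slow}

Fix $\rho:=e^7$, and let $\mathcal U\subset\mathbb C$ be the closed $\rho$-neighbourhood of $[0,m]$. In this section all Lebesgue norms are taken on $(0,m)$.

\subsection{Growth of exponential polynomials}

The exponent $3/2$ enters through the next lemma. The first step of its proof is Tijdeman's doubling estimate \cite{T}.

\begin{lemm}
\label{lem:growth}
There are absolute constants $\kappa\in(0,1)$ and $m_0\ge\kappa^{-2}$ with the following property. Let $m\ge m_0$, and let $v$ solve $\prod_{j=1}^n(\partial-\mu_j)v=0$, where $n\le\kappa m^{3/2}$ and $|\mu_j|\le2\kappa\sqrt m$. Then
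\[
\sup_{\mathcal U}|v|\le e^m\min\{\|v\|_{L^1},\|v\|_{L^2}\}.
\]
\end{lemm}

\begin{proof}
Let $v\ne0$, and put $D=\kappa m^{3/2}$ and $w(z)=v(m(1+z)/2)$. The exponents $\mu_j'=m\mu_j/2$ of $w$ have modulus at most $D$. Newton's interpolation formula gives
\[
w(z)=\sum_{l=0}^{n-1}e_l(z)\Bigl(\prod_{j\le l}(\partial-\mu_j')w\Bigr)(0),
\]
where $e_l(z)$ is the divided difference of $\mu\mapsto e^{\mu z}$ at $\mu_1',\dots,\mu_{l+1}'$. We have $|e_l(z)|\le|z|^le^{D|z|}/l!$. By Cauchy's estimates, the second factor is at most $l!\,e^D\max_{|z|\le1}|w|$. Hence
\[
\max_{|z|\le4}|w|\le e^{7D}\max_{|z|\le1}|w| .
\]

The function $F(x)=\log\max_{y\in\mathbb R}|w(\cosh(x+iy))|$ is convex. The ellipse with $x=1$ surrounds the unit disc, and the one with $x=2$ lies in $\{|z|\le4\}$. Thus $F(2)-F(1)\le7D$, and convexity gives $F(x)\le F(0)+7Dx$ for $0\le x\le1$. A point within distance $\delta\le1/2$ of $[-1,1]$ lies on or inside the ellipse with $x=\sqrt{2\delta}$. At such a point,
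\begin{equation}
\label{eq:BW}
|w|\le e^{10D\sqrt\delta}\max_{[-1,1]}|w| .
\end{equation}
Take $\delta=2\rho/m$ and $\kappa=(20\sqrt{2\rho})^{-1}$. This gives $\sup_{\mathcal U}|v|\le e^{m/2}\|v\|_{L^\infty}$.

Next, \eqref{eq:BW} with $\delta=D^{-2}$ and Cauchy's estimate give $\max_{[-1,1]}|w'|\lesssim D^2\max_{[-1,1]}|w|$. So $|v|\ge\|v\|_{L^\infty}/2$ on an interval of length $\gtrsim m/D^2\ge m^{-2}$. Therefore $\|v\|_{L^\infty}\lesssim m^2\|v\|_{L^1}\le m^{5/2}\|v\|_{L^2}$, and the claim follows for large $m$.
\end{proof}

We enlarge $m_0$ below whenever necessary.

\subsection{A stable predictor}

Let $\mathcal E_m:=\operatorname{span}\{t^le^{-t}:l<m\}$. The stability argument in the next proof is a continuous-time relative of the fact that minimum-norm prediction filters have stable extraneous zeros \cite{Ku}. For the assignment of one multiple root, a related dominance property was proved in \cite{MBN}.

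\begin{prop}
\label{prop:slow}
Let $m\ge m_0$. Let $R=\hat w$ be real, stable and strictly proper, of degree at most $\kappa m^{3/2}$, with all poles of modulus at most $\kappa\sqrt m$. Then there are $\phi,\psi\in\mathcal S(\mathcal E_m,m)$ such that $1-\hat\phi$ has no zero in $\overline{\mathbb C_+}$ and
\[
\Bigl\|R-\frac{\hat\psi}{1-\hat\phi}\Bigr\|_\infty\le e^{-m}\|w\|_{L^1(0,m)} .
\]
The same number bounds $\dist(R,\D_{3m}(1))$ and $\dist(e^{-ms}R,\D_{5m}(1))$.
\end{prop}

\begin{proof}
We may assume $R\ne0$. Let $V\subset L^2(0,m)$ be the complex span of the functions $t^le^{-(\lambda+1)t}$, where $\lambda$ is a pole of $R$ and $l$ is less than its order. The space $V$ is closed under differentiation and conjugation. Lemma \ref{lem:growth} applies to its elements and to $w$. Let $S$ be the space of functions that are polynomials of degree less than $m$ on each interval $(k,k+1)\subset(0,m)$. Write $P_V$ and $P_S$ for the orthogonal projections.

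\emph{Step 1: approximation with exact moments.}
If $g$ is analytic near $\mathcal U$, then Taylor expansion at the midpoints of the unit intervals gives
\begin{equation}
\label{eq:taylor}
\dist_{L^2}(g,S)\le2\sqrt m\,(2\rho)^{-m}\sup_{\mathcal U}|g|\le e^{-7m}\sup_{\mathcal U}|g| .
\end{equation}
In particular, $\dist_{L^2}(v,S)\le e^{-6m}\|v\|_{L^2}$ for $v\in V$, so $P_VP_S\ge3/4$ on $V$. Given a real $g\in L^2$, solve $P_VP_Sv=P_V(g-P_Sg)$ for $v\in V$, and set $g^\sharp:=P_S(g+v)$. Then $g^\sharp\in S$ is real and $\|v\|_{L^2}\le\frac43\dist_{L^2}(g,S)$. Hence
\begin{equation}
\label{eq:sharp}
g^\sharp-g\perp V,\qquad\|g^\sharp-g\|_{L^2}\le2\dist_{L^2}(g,S).
\end{equation}

\emph{Step 2: the denominator.}
Let $\mathsf k\in V$ be the real function with $\int_0^m\mathsf kv=v(0)$ for all $v\in V$. Lemma \ref{lem:growth} gives $\|\mathsf k\|_{L^2}\le e^m$ and then $\sup_{\mathcal U}|\mathsf k|\le e^{2m}$. By \eqref{eq:taylor} and \eqref{eq:sharp},
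\[
\|\mathsf k^\sharp-\mathsf k\|_{L^2}\le2e^{-5m}.
\]
Put $\phi=e^{-t}\mathsf k^\sharp$, extended by zero, and $f=1-\hat\phi$.

For $\Re s\ge0$ let $e_s(t)=e^{-(s+1)t}$ and $d_s=e_s-P_Ve_s$. Since $s$ is not a pole of $R$, we have $d_s\ne0$. The function $d_s'+(s+1)d_s$ belongs to $V$, so it is orthogonal to $d_s$. The real part of this relation reads
\[
|d_s(0)|^2=|d_s(m)|^2+2(1+\Re s)\|d_s\|_{L^2}^2 .
\]
Moreover $d_s(0)=1-\int_0^m\mathsf ke_s$. Since $\mathsf k^\sharp-\mathsf k\perp V$, it follows that $f(s)=d_s(0)-\int_0^m(\mathsf k^\sharp-\mathsf k)d_s$. Therefore
\begin{equation}
\label{eq:flower}
|f(s)|\ge(\sqrt2-2e^{-5m})\|d_s\|_{L^2}\ge\|d_s\|_{L^2}>0,\qquad\Re s\ge0 .
\end{equation}

\emph{Step 3: the numerator.}
Let $\psi_0=w-\phi*w$, so that $\hat\psi_0=fR$. For $t>m$, the function $\theta\mapsto e^{-\theta}w(t-\theta)$ lies in $V$. Hence $(\phi*w)(t)=w(t)$, and $\psi_0$ is supported in $[0,m]$. On this interval write $g:=e^t\psi_0=g_1+g_2$, where
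\begin{align*}
g_1(t)&=e^t\Bigl(w(t)-\int_0^te^{-\theta}\mathsf k(\theta)w(t-\theta)\,d\theta\Bigr),\\
g_2(t)&=e^t\int_0^te^{-\theta}(\mathsf k-\mathsf k^\sharp)(\theta)\,w(t-\theta)\,d\theta .
\end{align*}
The function $g_1$ is entire. Integrating along the segment $[0,t]\subset\mathcal U$, we find
\[
\sup_{\mathcal U}|g_1|\le e^{m+\rho}\,e^m\|w\|_{L^1}\bigl(1+(m+\rho)e^{\rho+2m}\bigr)\le e^{5m}\|w\|_{L^1}.
\]
Young's inequality gives $\|g_2\|_{L^2}\le2e^{-4m}\|w\|_{L^1}$. By \eqref{eq:taylor} and \eqref{eq:sharp}, $\|g^\sharp-g\|_{L^2}\le e^{-m}\|w\|_{L^1}$. Put $\psi=e^{-t}g^\sharp$, extended by zero. Using $g^\sharp-g\perp V$ and \eqref{eq:flower}, we obtain for $\Re s\ge0$
\[
|\hat\psi(s)-f(s)R(s)|=\Bigl|\int_0^m(g^\sharp-g)\,d_s\Bigr|\le e^{-m}\|w\|_{L^1}\,|f(s)| .
\]
This is the first claim. The second follows from Lemma \ref{lem:real}, applied with $b=m$ to $\phi,\psi$ and with $b=2m$ to $\phi,\psi(\cdot-m)$.
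\end{proof}

The factor $\|d_s\|_{L^2}$ cancels in the last step. This is why the estimate does not deteriorate when poles cluster or approach the imaginary axis.

\section{Proof of Theorem \ref{theo:main}}
\label{sec:proof1}

In this section Assumption \ref{ass} holds with $\tau=1$. The integer $m\ge m_0$ is even and is at least a sufficiently large absolute multiple of $L^2$. Note that $\|B\|\|C\|\le M$ and $|h|\le M$. We split $h$ into $h\mathbf 1_{(0,m)}$ and $h_m:=h(m+\cdot)$.

\begin{lemm}[The initial part]
\label{lem:head}
The Laplace transform of $h\mathbf 1_{(0,m)}$ is at distance $\mathcal O(Me^{-c\sqrt m})$ from $\D_{4m}(1)$, with an absolute $c>0$. If $A_0=0$, the distance is $\mathcal O(Me^{-m/2})$.
\end{lemm}

\begin{proof}
On $[0,1]$ the functions $x_k(t)=\varphi_B(k+t)$ solve the triangular system
\[
x_k'=Ax_k+Nx_{k-1},\qquad x_k(0)=\varphi_B(k),\qquad x_{-1}=0 .
\]
The solution of this system on $(0,\infty)$ has the Laplace transforms
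\[
Z_k(\lambda)=\sum_{j=0}^k\bigl((\lambda-A)^{-1}N\bigr)^j(\lambda-A)^{-1}\varphi_B(k-j).
\]
Consider the region $|\lambda|\ge4L$, $|\arg\lambda|\le3\pi/4$. There $\|(\lambda-A_0)^{-1}\|\le\sqrt2/|\lambda|$, and the Neumann series gives
\[
|CZ_k(\lambda)|\le\frac{M}{|\lambda|/\sqrt2-\|A_1\|-\|N\|}\le\frac{3M}{|\lambda|}.
\]
Thus $h(k+t)=\frac1{2\pi i}\int_\gamma e^{\lambda t}CZ_k(\lambda)\,d\lambda$ for $0<t<1$, where $\gamma$ is the boundary of the region. It consists of an arc and two rays. If $A_0=0$, the bound holds for all $|\lambda|\ge4L$, and we take for $\gamma$ the circle $|\lambda|=4L$.

On the arc or circle, write $e^{\lambda t}=e^{-t}e^{(\lambda+1)t}$ and keep $m$ terms of the exponential series. The error is at most $e^{5L}(5L)^m/m!\le e^{-m}$.

For the rays, put $p=\lfloor\sqrt{m/2}\rfloor$ and $\lambda_j=4L(5/4)^je^{3\pi i/4}$. On the segment $[\lambda_j,\lambda_{j+1}]$ with $j<p$, keep $p$ terms of the Taylor series of $\lambda\mapsto e^{\lambda t}$ at $\lambda_j$. The error is at most
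\[
e^{-|\lambda_j|t/\sqrt2}\,\frac{(|\lambda_j|t/4)^p}{p!}\le2^{-p}.
\]
The part of the ray beyond $\lambda_p$ contributes a function whose $L^1(0,1)$ norm is $\lesssim M\int_{|\lambda_p|}^\infty x^{-2}dx\le M(4/5)^p$. We discard it, and we treat the conjugate ray in the same way.

Let $\mathcal E$ be spanned by $\mathcal E_m$ and the real and imaginary parts of $t^le^{\lambda_jt}$, $0\le l,j<p$. Then $\dim\mathcal E\le2m$. We have found $\psi\in\mathcal S(\mathcal E,m)$ with
\[
\|h\mathbf 1_{(0,m)}-\psi\|_{L^1}\lesssim mM\bigl(e^{-m}+p2^{-p}+(4/5)^p\bigr),
\]
where the last two terms are absent if $A_0=0$. Now apply Lemma \ref{lem:real} with $\phi=0$.
\end{proof}

A good rational approximation of $\hat h_m$ may have fast poles, to which Proposition \ref{prop:slow} does not apply. The next lemma removes them. It uses that the fast factors of a Blaschke product act at low frequencies like a delay shorter than $m/4$.

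\begin{lemm}[The remaining part]
\label{lem:tail}
Let $n=\lfloor\kappa m^{3/2}/64\rfloor$. There is a real, stable, strictly proper $R$ of degree at most $2n$, with all poles of modulus at most $\kappa\sqrt m$, such that
\[
\|\hat h_m-R\|_\infty\lesssim\sum_{j>n/2}\sigma_j(H_{m/2})+nMe^{-m/8}.
\]
\end{lemm}

\begin{proof}
Put $T=m/2$, $\sigma=\sigma_{n+1}(H_T)\le M$, and $\Phi(s)=e^{-Ts}G(-s)$. For $v_1,v_2\in C_c^\infty(0,\infty)$,
\begin{equation}
\label{eq:form}
\int_0^\infty(H_Tv_1)\,v_2\,dt=\frac1{2\pi i}\int_{i\mathbb R}\Phi\,\hat v_1\hat v_2\,ds .
\end{equation}
If $\Re s\ge-1$ and $|\Im s|\ge4L$, then $\|(s-A_0)^{-1}\|\le1/(4L)$ and $\|A_1+e^{-s}N\|\le eL$. Hence $\|(s-A-e^{-s}N)^{-1}\|\le1$ there. So $\Phi$ is analytic and bounded by $M$ on the two half-strips $0\le\Re s\le1$, $|\Im s|\ge4L$.

\emph{Step 1: splitting the Blaschke product.}
By the Adamjan--Arov--Krein theorem \cite{AAK}, \cite[Chapter 4]{Pe}, there are a Blaschke product $\Theta$ for $\mathbb C_+$ of degree at most $n$ and a function $J\in H^\infty(\mathbb C_+)$ such that
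\[
E:=\Theta\Phi-J\quad\text{satisfies}\quad|E|\le\sigma\ \text{ a.e.\ on }i\mathbb R .
\]
Multiply $\Theta$ and $J$ by the Blaschke product with the conjugate zeros, and normalize. We may then assume that $\Theta=\prod_\zeta(s-\zeta)/(s+\bar\zeta)$ is real and has degree at most $2n$. We have $\|J\|_\infty\le2M$, and so $|E|\le3M$ on the half-strips.

Write $\Theta=\Theta_1\Theta_2$, where $\Theta_1$ collects the zeros of modulus at most $\Omega:=\kappa\sqrt m$. Let $Y=4L+1$. The rectangle $\mathcal Q=\{0\le\Re s\le1,\ |\Im s|\le Y\}$ lies in $\{|s|\le\Omega/2\}$. For $s\in\mathcal Q$ and a zero $\zeta$ of $\Theta_2$,
\[
\Bigl|\frac{s+\bar\zeta}{s-\zeta}\Bigr|^2=1+\frac{4\Re s\,\Re\zeta}{|s-\zeta|^2}\le1+\frac{16\Re s}{\Omega}.
\]
Since $16n/\Omega\le m/4$, the function $\Psi:=e^{-Ts}/\Theta_2$ is analytic on $\mathcal Q$ and satisfies
\begin{equation}
\label{eq:Psi}
|\Psi(s)|\le e^{-m\Re s/4},\qquad s\in\mathcal Q .
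\end{equation}

\emph{Step 2: an operator norm estimate.}
Let $\mathcal B$ be the isometry of $L^2(0,\infty)$ defined by $\widehat{\mathcal Bv}=\Theta_1\hat v$. The operator $H_m\mathcal B$ is represented as in \eqref{eq:form}, with $\Phi$ replaced by $e^{-Ts}\Theta_1\Phi$. On $[-iY,iY]$ this symbol equals $\Psi E+\Psi J$.

We move the integral of the term $\Psi J$ to the other three sides of $\mathcal Q$. We move the integrals over the two rays $|\Im s|\ge Y$ across the half-strips to the line $\Re s=1$. On the horizontal sides of $\mathcal Q$ the two contributions combine to $\pm\Psi E$. The resulting integrand is $\hat v_1\hat v_2$ times one of the following factors.
\begin{itemize}
\item On $[-iY,iY]$ the factor is $\Psi E$, of modulus at most $\sigma$.
\item On $\Re s=1$ it is $\Psi J$ or $e^{-Ts}\Theta_1\Phi$, of modulus at most $2Me^{-m/4}$.
\item At $s=x\pm iY$, $0<x<1$, it is $\Psi E$ up to sign.
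\end{itemize}
In the last case we use the two-constants theorem on the half-disc $\{|s\mp iY|<1,\ \Re s>0\}$. The harmonic measure of its circular side at $x\pm iY$ is $\theta=\frac4\pi\arctan x\le2x$. Together with \eqref{eq:Psi}, this gives
\[
|\Psi E|\le\sigma^{1-\theta}\bigl(3Me^{-m/8}\bigr)^\theta\le\sigma+3Me^{-m/8}.
\]
On each piece of the contour, the $L^2$ norm of $\hat v_i$ is $\lesssim\|v_i\|_{L^2}$. This is Plancherel's theorem on the vertical pieces and the boundedness of $\mathcal L$ on the horizontal ones. We conclude that
\[
\|H_m\mathcal B\|\lesssim\sigma+Me^{-m/8}.
\]

\emph{Step 3: passing to the trace norm.}
We have $\sigma_j(H_m\mathcal B)\le\sigma_j(H_T)$ for all $j$, and $n\sigma\le2\sum_{n/2<j\le n}\sigma_j(H_T)$. Hence
\begin{equation}
\label{eq:trace}
\|H_m\mathcal B\|_{\TC}\le n\|H_m\mathcal B\|+\sum_{j>n}\sigma_j(H_T)\lesssim\sum_{j>n/2}\sigma_j(H_T)+nMe^{-m/8}.
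\end{equation}
Let $w=\mathcal B^*h_m$. The operator $\mathcal B$ is the identity plus convolution with a real decaying exponential polynomial. So $w$ is real and decays exponentially, and its Hankel operator is $H_m\mathcal B$. The function $R:=\hat h_m-\Theta_1\hat w$ belongs to $H^2\ominus\Theta_1H^2$. It is therefore real, rational and strictly proper, and its denominator divides that of $\Theta_1$. Finally, $\|\hat h_m-R\|_\infty=\|\hat w\|_\infty\le2\|H_m\mathcal B\|_{\TC}$ by \eqref{eq:GCP}, and \eqref{eq:trace} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We may assume $M>0$. Let $m$ be the largest even integer with $9m\le r$. The requirements on $m$ hold if $c_2$ is large. Take $R$ from Lemma \ref{lem:tail} and put $\delta=\|\hat h_m-R\|_\infty$. Since $\|\hat h_m\|_\infty\le(m+1)M$, Proposition \ref{prop:slow} and \eqref{eq:GCP} give
\[
\dist(e^{-ms}R,\D_{5m}(1))\le4ne^{-m}\bigl((m+1)M+\delta\bigr)\lesssim Me^{-m/2}+\delta .
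\]
The function $G$ is the sum of $e^{-ms}\hat h_m$ and the Laplace transform of $h\mathbf 1_{(0,m)}$. Adding the model from Lemma \ref{lem:head}, we get
\[
\dist(G,\D_{9m}(1))\lesssim\sum_{j>n/2}\sigma_j(H_{m/2})+M\epsilon_r
\]
if $c_1$ is small. For small $c_1$ we also have $c_1r^{3/2}\le n/2$ and $c_1r\le m/2$. This proves \eqref{eq:main}.
\end{proof}

\section{The numerical rank of stable delay systems}
\label{sec:lower}

For $G=\hat h$ with $h\in L^1$ and an interval $I\subset(0,\infty)$, let $\LL_I(G)$ be the \emph{Loewner operator} on $L^2(I)$ with kernel $(G(x)-G(y))/(y-x)$. It is the compression of $\mathcal LH_0\mathcal L$ to $L^2(I)$. Hence
\begin{equation}
\label{eq:loew}
\|\LL_I(G)\|\le\pi\|G\|_\infty .
\end{equation}
Its singular values do not decrease when $I$ is enlarged, and they are unchanged when $G$ and $I$ are rescaled together. For a rational function of degree $n$, with or without a polynomial part, the kernel has rank at most $n$. This section proves the following estimate.

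\begin{prop}
\label{prop:rank}
There is an absolute constant $c_3\ge2$ such that, with $\nu=\lceil c_3r^{3/2}\rceil$, every $\tilde G\in\D_r(\tau)$ satisfies
\begin{align}
\sigma_\nu\bigl(\LL_{(0,\delta/\tau)}(\tilde G)\bigr)&\le\delta e^{-r}\|\tilde G\|_\infty\qquad\text{for }0<\delta\le1,\label{eq:low}\\
\sigma_\nu\bigl(\LL_{(2r/\tau,\infty)}(\tilde G)\bigr)&\le2\pi e^{-r}\|\tilde G\|_\infty.\label{eq:high}
\end{align}
\end{prop}

We again take $\tau=1$. The characteristic function of \eqref{eq:red} is
\[
f(s)=p(s,e^{-s}),\qquad p(s,z)=\sum_{k=0}^rP_k(s)z^k,
\]
where $\deg P_0=r$ and $\deg P_k<r$ for $k\ge1$. We put $\mu_k(X):=\max_{|s|\le X}|P_k(s)|$.

\subsection{Two preliminary lemmas}

The first lemma does not use stability. It says that the terms of $f$ rarely cancel on a long vertical segment.

\begin{lemm}
\label{lem:cancel}
There is an absolute constant $c_4$ such that for $X\ge c_4r$ and $0\le x\le X/2$,
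\[
|f(x+i\omega)|\ge e^{-c_4r}\max_k\mu_k(X)e^{-kx}
\]
holds for all $\omega\in[0,X/2]$ outside a set of measure at most $X/16$.
\end{lemm}

\begin{proof}
Let $Q\ne0$ be a polynomial of degree at most $r$. The mean of the nonnegative function $\log(\max_{|s|\le X}|Q|/|Q|)$ over the segment $x+i[0,X/2]$ is $\mathcal O(r)$, as one checks for each linear factor. The same holds on a circle, for the maximum over that circle. By Chebyshev's inequality there is an absolute $c$ such that in both cases $|Q|\ge e^{-cr}\max|Q|$ outside a fraction $1/32$ of the segment or circle.

Let $\mu=\max_k\mu_k(X)e^{-kx}$. By Cauchy's estimate there is $s_*$ with $|s_*|\le X$ and $\max_{|z|=e^{-x}}|p(s_*,z)|\ge\mu$. Call $\theta\in[0,2\pi)$ \emph{good} if $|p(s_*,e^{-x-i\theta})|\ge e^{-cr}\mu$. The other angles form a set of measure at most $2\pi/32$. For good $\theta$, the set
\[
\{\omega\in[0,X/2]:|p(x+i\omega,e^{-x-i\theta})|<e^{-2cr}\mu\}
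\]
has measure at most $X/64$. It is a sublevel set of a real polynomial of degree at most $2r$, so it consists of at most $r+1$ intervals. It therefore contains at most $X/(128\pi)+r+1$ points of $\theta+2\pi\mathbb Z$. For any $\theta$, the interval $[0,X/2]$ contains at most $X/(4\pi)+1$ such points.

At $\omega\in\theta+2\pi\mathbb Z$ we have $p(x+i\omega,e^{-x-i\theta})=f(x+i\omega)$. Integrating the two counts over $\theta$ shows that $|f(x+i\omega)|<e^{-2cr}\mu$ on a set of measure at most $X/32+2\pi(r+2)$. This is at most $X/16$ when $c_4$ is large.
\end{proof}

\begin{lemm}
\label{lem:harm}
There is $\eta>0$ such that no harmonic function $u$ on $(\frac12,5)\times(-1,2)$ has both of the following properties:
\begin{itemize}
\item $u(x,y)\le x^{-1/2}+\eta$ everywhere;
\item $u(1,y)\ge1-\eta$ and $u(4,y)\ge-\eta$ for all $y$ in a subset of $[0,1]$ of measure at least $1/2$.
\end{itemize}
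\end{lemm}

\begin{proof}
Suppose that there are such functions for a sequence $\eta\to0$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function $u\le x^{-1/2}$. The points $y$ that lie in infinitely many of the corresponding subsets form a set of measure at least $1/2$. At these points $u(1,y)=1$ and $u(4,y)\ge0$. Since $u-x^{-1/2}$ has a maximum at each such $(1,y)$, we get $\nabla u(1,y)=(-\frac12,0)$. The holomorphic function $u_x-iu_y$ is therefore constant. So $u=(3-x)/2$, which contradicts $u(4,y)\ge0$.
\end{proof}

\subsection{Consequences of stability}

From now on $f$ has no zero in $\overline{\mathbb C_+}$, so that $\log|f|$ is harmonic there. We will use that for $\Xi,x>0$,
\begin{equation}
\label{eq:legendre}
\sup_{l\ge0}\,(\Xi l^{1/3}-lx)=\tfrac23\,\Xi\Bigl(\frac{\Xi}{3x}\Bigr)^{1/2}.
\end{equation}

\begin{lemm}
\label{lem:coef}
There is an absolute constant $c_5\ge\max\{c_4,40\}$ such that, for $X=c_5r$ and all $k$,
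\[
\mu_k(X)\le\mu_0(X)\exp(Xk^{1/3}/10).
\]
\end{lemm}

\begin{proof}
The function $\Xi(X)=\max_{k\ge1}k^{-1/3}\log^+(\mu_k(X)/\mu_0(X))$ is continuous. It vanishes for large $X$, because $\deg P_k<\deg P_0$. If the claim fails, there is thus some $X\ge c_5r$ with $\Xi:=\Xi(X)=X/10$. We fix this $X$ and drop it from the notation.

Let $k$ attain the maximum, and put $x_1=\Xi k^{-2/3}/3$ and $D=\frac23\Xi k^{1/3}$. Then $x_1\le X/30$ and $D\ge X/15$. By \eqref{eq:legendre}, the function $v(x)=\log\max_l(\mu_l/\mu_0)e^{-lx}$ satisfies
\[
0\le v(x)\le D\,(x_1/x)^{1/2},\qquad v(x_1)=D .
\]
Apply Lemma \ref{lem:cancel} at $x=x_1$ and at $x=4x_1$. The two exceptional sets have total measure at most $X/8$. The interval $[0,X/2]$ contains non-overlapping intervals of length $x_1$ with total length at least $X/4$. In one of them, say $[\omega_0,\omega_0+x_1]$, the exceptional sets occupy at most half of the length. Define
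\[
u(x,y)=D^{-1}\log\bigl|f\bigl(x_1(x+iy)+i\omega_0\bigr)/\mu_0\bigr|,\qquad(x,y)\in(\tfrac12,5)\times(-1,2).
\]
The arguments of $f$ lie in $\mathbb C_+\cap\{|s|\le X\}$, where $|f(s)|\le(r+1)\mu_0e^{v(\Re s)}$. Thus $u$ has both properties in Lemma \ref{lem:harm}, with $\eta$ replaced by $\max\{\log(r+1),c_4r\}/D=\mathcal O(1/c_5)$. This is impossible if $c_5$ is large.
\end{proof}

\begin{lemm}
\label{lem:circle}
There is $\varrho\in[3\sqrt r,4\sqrt r]$ such that $f$ has $\mathcal O(r^{3/2})$ zeros in $\{|s|<\varrho\}$, has no zero on $\{|s|=\varrho\}$, and
\[
|\tilde G(s)|\le e^{\mathcal O(r^{3/2})}\|\tilde G\|_\infty\qquad\text{for }|s|=\varrho .
\]
\end{lemm}

\begin{proof}
Let $X=c_5r$, and divide $f$ by a constant so that $\mu_0(X)=1$. Lemma \ref{lem:coef} gives $\mu_k(X)\le e^{\mathcal O(r^{4/3})}$. Hence
\begin{equation}
\label{eq:fupper}
|f(s)|\le e^{\mathcal O(r^{3/2})}\qquad\text{for }|s|\le40\sqrt r .
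\end{equation}

We next find a point near the origin where $f$ is not too small. On $\overline{\mathbb C_+}$, the maximum principle outside the disc of radius $X$ gives
\begin{equation}
\label{eq:Pk}
|P_k(s)|\le\mu_k(X)\max\{1,|s|/X\}^r\le\mu_k(X)\,|1+s/X|^r .
\end{equation}
The function $U(s)=\log|f(s)|-r\log|1+s/X|$ is harmonic on $\mathbb C_+$. By Lemma \ref{lem:coef}, \eqref{eq:legendre} and \eqref{eq:Pk},
\[
U(s)\le W(y):=X\,(X/y)^{1/2}\qquad\text{for }\Re s\ge y,\quad0<y\le X .
\]
Lemma \ref{lem:cancel} provides $\omega\in[0,X/2]$ with $U(X/2+i\omega)\ge-\mathcal O(r)$. Harnack's inequality for $W(X/4)-U$ on $\{\Re s>X/4\}$ then gives $U(X/2)\ge-\mathcal O(r)$.

For $j\ge1$ put
\[
x_j=2^{-j}X,\qquad\eta_j=2^{-1-j/2},\qquad y_j=\eta_jx_{j+1},\qquad w_j=\max\{0,-U(x_j)\}.
\]
Apply Harnack's inequality to $W(y_j)-U$ on $\{\Re s>y_j\}$. The Harnack constant from $x_j$ to $x_{j+1}$ is $(x_j-y_j)/(x_{j+1}-y_j)\le2(1+\eta_j)$, and $W(y_j)=2^{1+3j/4}X$. So
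\[
w_{j+1}\le2(1+\eta_j)\bigl(w_j+2^{1+3j/4}X\bigr).
\]
Since $\sum\eta_j$ and $\sum2^{-j/4}$ converge, we get $w_j\lesssim2^jr$. Choose $j$ with $x_j\in[\sqrt r,2\sqrt r]$. Then
\begin{equation}
\label{eq:fpoint}
|f(x_j)|\ge e^{-\mathcal O(r^{3/2})}.
\end{equation}

By \eqref{eq:fupper}, \eqref{eq:fpoint} and Jensen's formula, $f$ has $\mathcal O(r^{3/2})$ zeros in $\{|s-x_j|\le6\sqrt r\}$. This disc contains $\{|s|\le4\sqrt r\}$.

We now use Cartan's minimum modulus theorem \cite[Ch.~I, Theorem 11]{Le}. It states that if $F$ is analytic on $\{|z|\le2e\ell\}$ and $F(0)=1$, then $\log|F|\ge-\mathcal O(1)\log\max_{|z|\le2e\ell}|F|$ on $\{|z|\le\ell\}$, outside discs whose radii sum to at most $\ell/25$. We apply it to $F(z)=f(x_j+z)/f(x_j)$ with $\ell=6\sqrt r$. The diameters of the exceptional discs sum to less than $\sqrt r$. So there is $\varrho\in[3\sqrt r,4\sqrt r]$ with $|f|\ge e^{-\mathcal O(r^{3/2})}$ on $\{|s|=\varrho\}$.

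It remains to bound $g=f\tilde G$. By Cramer's rule, $g$ is a polynomial in $s$ and $e^{-s}$ of degree less than $r$ in each variable. Hence $e^{rs}g(s)(1-s/X)^{-r}$ is bounded and analytic on the left half-plane. By \eqref{eq:Pk}, its modulus on $i\mathbb R$ is at most $e^{\mathcal O(r^{4/3})}\|\tilde G\|_\infty$, and this bound extends to the left half-plane. So $|g|\le e^{\mathcal O(r^{3/2})}\|\tilde G\|_\infty$ on the left half of the circle $|s|=\varrho$. On the right half, $|\tilde G|\le\|\tilde G\|_\infty$ holds anyway.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
Let $R_0$ be the sum of the principal parts of $\tilde G$ in $\{|s|<\varrho\}$. By Lemma \ref{lem:circle}, its degree is $\mathcal O(r^{3/2})$. The $l$-th Taylor coefficient of $\tilde G-R_0$ at the origin is
\[
\frac1{2\pi i}\oint_{|s|=\varrho}\tilde G(s)s^{-l-1}\,ds ,
\]
whose modulus is at most $e^{\mathcal O(r^{3/2})}3^{-l}\|\tilde G\|_\infty$. Truncate the Taylor series at a large absolute multiple of $r^{3/2}$. This writes $\tilde G=R_1+G_1$, where $R_1$ is rational of degree $\mathcal O(r^{3/2})$ and $|G_1'|\le e^{-r}\|\tilde G\|_\infty$ on $[0,1]$. On $(0,\delta)$, the Loewner kernel of $G_1$ has Hilbert--Schmidt norm at most $\delta e^{-r}\|\tilde G\|_\infty$. This proves \eqref{eq:low}.

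For \eqref{eq:high}, let $\tilde H$ be the Hankel operator of $\tilde G$, and let $P$ be multiplication by $\mathbf 1_{(0,1/2)}$. On $[0,1]$ the impulse response equals $\tilde Ce^{t\tilde A}\tilde B$, so $P\tilde HP$ has rank at most $r<\nu$. If $v$ is supported in $(2r,\infty)$, then
\[
\|(1-P)\mathcal Lv\|_{L^2}=\|\mathcal L(e^{-x/2}v)\|_{L^2}\le\sqrt\pi\,e^{-r}\|v\|_{L^2}.
\]
The decomposition $\tilde H=P\tilde HP+(1-P)\tilde H+P\tilde H(1-P)$ now gives \eqref{eq:high}.
\end{proof}

\section{Proofs of Theorems \ref{theo:rate} and \ref{theo:sharp}}
\label{sec:proof23}

\begin{proof}[Proof of Theorem \ref{theo:rate}]
Let $R=\hat w$. After rescaling time, Proposition \ref{prop:slow} states that
\begin{equation}
\label{eq:scaled}
\dist(R,\D_{3m}(\tau))\le e^{-m}\|w\|_{L^1(0,m\tau)}
\end{equation}
whenever $m\ge m_0$, $n\le\kappa m^{3/2}$, and $\tau|\lambda|\le\kappa\sqrt m$ for all poles $\lambda$. Part (1) follows with $m=\lfloor r/3\rfloor$, because $\|w\|_{L^1}\le2n\|R\|_\infty$.

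For the upper bound in part (2), take $m=\max\{\lceil m_0\rceil,\lceil(n/\kappa)^{2/3}\rceil\}$ and let $\tau\to0$. The condition on the poles eventually holds, and the right-hand side of \eqref{eq:scaled} tends to zero.

For the lower bound, let $\tilde G_i\in\D_r(\tau_i)$ converge to $R$. Passing to a subsequence, we have either $\tau_i\to0$ or $\tau_i\ge\tau_0>0$. Let $R(s)=C_*(s-A_*)^{-1}B_*$ be a minimal realization.

In the first case, \eqref{eq:low} with $\delta=\tau_i$ and \eqref{eq:loew} give $\sigma_\nu(\LL_{(0,1)}(R))=0$. This operator has the kernel $C_*(x-A_*)^{-1}(y-A_*)^{-1}B_*$, which has rank $n$ by minimality. Hence $n<\nu\lesssim r^{3/2}$.

In the second case, the Hankel operators of the $\tilde G_i$, compressed to $L^2(0,\tau_0/2)$, have rank at most $r$. They converge in norm to the operator with kernel $C_*e^{tA_*}e^{t'A_*}B_*$, which has rank $n$. Hence $n\le r$.
\end{proof}

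\begin{proof}[Proof of Theorem \ref{theo:sharp}]
By \eqref{eq:loew} and Proposition \ref{prop:rank}, every $\tilde G\in\D_r(\tau')$ satisfies
\begin{equation}
\label{eq:test}
\pi\|G-\tilde G\|_\infty\ge\sigma_\nu(\LL_I(G))-2\pi e^{-r}\|\tilde G\|_\infty
\end{equation}
whenever $I\subset(0,1/\tau')$ or $I\subset(2r/\tau',\infty)$. In both parts $\|G\|_\infty\le3/2$, so it suffices to consider $\|\tilde G\|_\infty\le2$. We may also assume that $r$ is large, since $\D_r$ increases with $r$.

(1) For a large number $q$, put $a_j=q^{-j}/\tau$ and
\[
G(s)=\sum_{j=1}^{2\nu+1}(-1)^j\frac{a_j}{s+a_j}.
\]
We realize $G$ with $A=-\operatorname{diag}(a_j)$, $N=0$, $B_j=\sqrt{a_j}$ and $C_j=(-1)^j\sqrt{a_j}$. For each $s\in\overline{\mathbb C_+}$, all but at most one of the fractions are within $\mathcal O(q^{-1/2})$ of $1$ (if $a_j\gg|s|$) or of $0$ (if $a_j\ll|s|$). Up to an error $\mathcal O(\nu q^{-1/2})$, the alternating sum is therefore $\pm a_j/(s+a_j)$ or $\pm s/(s+a_j)$ for some $j$. So $\|G\|_\infty\le1+o(1)$ as $q\to\infty$, and $L,M\le2$ for large $q$.

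The Loewner kernel of $G$ is $\sum_j(-1)^ju_j(x)u_j(y)$, where $u_j(x)=\sqrt{a_j}/(x+a_j)$. As $q\to\infty$, the $u_j$ become orthonormal in $L^2(0,\infty)$. Let $a_*=a_{\nu+1}$. The $\nu$ functions with $j>\nu+1$ concentrate on $I_1=(0,a_*)$, and the $\nu$ functions with $j\le\nu$ concentrate on $I_2=(2ra_*,\infty)$. Hence $\sigma_\nu(\LL_I(G))\ge1-o(1)$ for $I=I_1$ and for $I=I_2$.

If $1/\tau'\ge a_*$, then $I_1$ is admissible in \eqref{eq:test}. Otherwise $I_2$ is. Since $1/\pi>1/4$, the claim follows for large $r$ and $q$.

(2) We use the Stieltjes representation
\[
G_\alpha(s)=\frac{\sin\pi\alpha}{\pi}\int_1^\infty\frac{(\lambda-1)^{-\alpha}}{s+\lambda}\,d\lambda
=\frac{\sin\pi\alpha}{\pi}\int_{\mathbb R}\frac{e^{(1-\alpha)z}}{s+1+e^z}\,dz .
\]
On $|\Im z|\le\pi/4$ the last integrand is analytic and decays exponentially, uniformly for $\Re s\ge0$. The trapezoidal rule with $n$ centred nodes and step $n^{-1/2}$ therefore gives a stable rational function of degree $n$ with error at most $e^{-a\sqrt n}$, for large $n$ and some $a=a(\alpha)>0$ \cite{St}. Theorem \ref{theo:rate}(2), with $n$ a small multiple of $r^{3/2}$, gives the upper bound.

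For the lower bound let $\ell=\sqrt\nu$, so that $e^\ell\ge2r$. If $1/\tau'\ge e^\ell$, take $I=(1,e^\ell)$. Otherwise take $I=(e^{2\ell},e^{3\ell})$. In both cases $I$ is admissible in \eqref{eq:test}. Let $\mathcal K$ be the operator on $L^2(I)$ with kernel $1/(x+y)$. Restricting the Stieltjes integral to $\lambda\in I$ gives the operator inequality
\[
\LL_I(G_\alpha)\ge\frac{\sin\pi\alpha}{\pi}\,e^{-3\ell}\,\mathcal K^2 .
\]
In the variable $\log x$, the operator $\mathcal K$ is the compression to an interval of length $\ell$ of the Fourier multiplier $\pi/\cosh(\pi\xi)\ge\pi e^{-\pi|\xi|}$. Let $v$ be a unit vector in the span of the first $\nu$ Dirichlet sine functions of this interval, extended by zero. Then $\|v'\|_{L^2}\le\pi\nu/\ell$, and Jensen's inequality gives
\[
\langle\mathcal Kv,v\rangle\ge\pi e^{-\pi\|v'\|_{L^2}}\ge\pi e^{-\pi^2\nu/\ell}.
\]
By the min-max principle,
\begin{equation}
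\label{eq:fraclow}
\sigma_\nu(\LL_I(G_\alpha))\ge\pi\sin(\pi\alpha)\,e^{-(3+2\pi^2)\sqrt\nu}.
\end{equation}
Since $\sqrt\nu\lesssim r^{3/4}$, this dominates the term of order $e^{-r}$ in \eqref{eq:test}.
\end{proof}

\section{Applications and Examples}
\label{sec:ex}

Suppose that the solution semigroup of \eqref{eq:full} on $K\times L^2((-\tau,0),K)$ satisfies $\|\mathcal T(t)\|\le\mathcal Me^{-\omega t}$. Then $H_T$ is the product of an observability and a reachability operator, with Hilbert--Schmidt norms at most $\mathcal M\|C\|/\sqrt{2\omega}$ and $\mathcal M\|B\|e^{-\omega T}/\sqrt{2\omega}$. Hence
\begin{equation}
\label{eq:decay}
\|H_T\|_{\TC}\le\frac{\mathcal M^2\|B\|\|C\|}{2\omega}\,e^{-\omega T},\qquad
M\le\mathcal M\|B\|\|C\|\,(\tau+\omega^{-1}).
\end{equation}

\smallsection{Example: \ A ring of delay-coupled oscillators}
One of the test cases in \cite{BR} is the linearized Stuart--Landau ring
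\[
\varphi_j'(t)=\alpha\varphi_j(t)+\varphi_{j+1}(t-\tau),\qquad j\in\mathbb Z/d\mathbb Z .
\]
Let $\alpha<-1$, and equip the ring with one input and one output. The discrete Fourier transform decouples it into the scalar equations $x'(t)=\alpha x(t)+e^{i\theta}x(t-\tau)$. Their fundamental solutions are dominated by the exponentially decaying one with $\theta=0$. So $L$, $\mathcal M$ and $\omega$ can be chosen independently of $d$. For large $r$, Theorem \ref{theo:main} and \eqref{eq:decay} give stable models with $r$ states and the same delay, whose error on the infinite horizon is at most $b\,e^{-ar}\|B\|\|C\|$. The constants $a,b>0$ and the threshold for $r$ depend only on $\alpha$ and $\tau$.

\smallsection{Example: \ Diffusion with delayed reaction}
Let $A_0$ be the Dirichlet Laplacian on a bounded domain, let $A_1$ and $N$ be bounded operators on $L^2$, and let $B$ and $C$ be given by $L^2$ functions. If the equation is stable, then for large $r$ Theorem \ref{theo:main} gives stable delay-preserving models with error at most a system-dependent constant times $e^{-c_1\sqrt r}$. This includes equations that are stable for the given delay but unstable for others.

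\smallsection{Example: \ Fractional memory}
For the generalized Langevin equation, \cite{BR} replaces a power-law memory kernel by a single discrete delay. The tempered power law $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$ has the Laplace transform $G_\alpha$, so Theorem \ref{theo:sharp}(2) determines what one freely chosen delay can achieve for it. To reach $H^\infty$ accuracy $\epsilon$, a stable system \eqref{eq:red} needs of the order of $\log^{4/3}(1/\epsilon)$ states, and this many suffice. A sum of exponentials needs of the order of $\log^2(1/\epsilon)$ terms, by \eqref{eq:loew} and \eqref{eq:fraclow}, which holds for every integer $\nu\ge1$. The constants in both statements depend on $\alpha$.

\begin{thebibliography}{KLMK77}

\bibitem[AAK71]{AAK} Adamjan, V.M., Arov, D.Z., and Krein, M.G. (1971). \emph{Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem}. Math. USSR Sb. 15, 31--73.

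\bibitem[BCW17]{BCW} Besselink, B., Chaillet, A., and van de Wouw, N. (2017). \emph{Model reduction for linear delay systems using a delay-independent balanced truncation approach}. 56th IEEE Conference on Decision and Control.

\bibitem[BR20]{BR} Becker, S. and Richter, L. (2020). \emph{Model order reduction for (stochastic-) delay equations with error bounds}. \arXiv{2008.12288}.

\bibitem[GCP88]{GCP} Glover, K., Curtain, R.F., and Partington, J.R. (1988). \emph{Realisation and approximation of linear infinite-dimensional systems with error bounds}. SIAM J. Control Optim. 26, 863--898.

\bibitem[GDBA19]{GDBA} Gosea, I.V., Pontes Duff, I., Benner, P., and Antoulas, A.C. (2019). \emph{Model order reduction of bilinear time-delay systems}. 18th European Control Conference, 2289--2294.

\bibitem[GLP90]{GLP} Glover, K., Lam, J., and Partington, J.R. (1990). \emph{Rational approximation of a class of infinite-dimensional systems I: Singular values of Hankel operators}. Math. Control Signals Systems 3, 325--344.

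\bibitem[GO14]{GO} Guiver, C. and Opmeer, M.R. (2014). \emph{Model reduction by balanced truncation for systems with nuclear Hankel operators}. SIAM J. Control Optim. 52, 1366--1401.

\bibitem[HV93]{HV} Hale, J.K. and Verduyn Lunel, S.M. (1993). \emph{Introduction to Functional Differential Equations}. Springer.

\bibitem[JDM13]{JDM} Jarlebring, E., Damm, T., and Michiels, W. (2013). \emph{Model reduction of time-delay systems using position balancing and delay Lyapunov equations}. Math. Control Signals Systems 25, 147--166.

\bibitem[K83]{Ku} Kumaresan, R. (1983). \emph{On the zeros of the linear prediction-error filter for deterministic signals}. IEEE Trans. Acoust. Speech Signal Process. 31, 217--220.

\bibitem[KLMK77]{KLMK} Kung, S.-Y., L\'evy, B.C., Morf, M., and Kailath, T. (1977). \emph{New results in 2-D systems theory, Part II}. Proc. IEEE 65, 945--961.

\bibitem[L80]{Le} Levin, B.Ja. (1980). \emph{Distribution of Zeros of Entire Functions}. Revised edition, American Mathematical Society.

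\bibitem[MBN21]{MBN} Mazanti, G., Boussaada, I., and Niculescu, S.-I. (2021). \emph{Multiplicity-induced-dominancy for delay-differential equations of retarded type}. J. Differential Equations 286, 84--118.

\bibitem[NBW20]{NBW} Naderi Lordejani, S., Besselink, B., and van de Wouw, N. (2020). \emph{An extended model order reduction technique for linear delay systems}. IFAC-PapersOnLine 53(2).

\bibitem[P03]{Pe} Peller, V.V. (2003). \emph{Hankel Operators and Their Applications}. Springer.

\bibitem[PPS15]{PPS} Pontes Duff, I., Poussot-Vassal, C., and Seren, C. (2015). \emph{Realization independent single time-delay dynamical model interpolation and $\mathcal H_2$-optimal approximation}. \arXiv{1504.06457}.

\bibitem[PS73]{PS} Paterson, M.S. and Stockmeyer, L.J. (1973). \emph{On the number of nonscalar multiplications necessary to evaluate polynomials}. SIAM J. Comput. 2, 60--66.

\bibitem[R26]{Reis} Reis, T. (2026). \emph{Operator-ADI balanced truncation of delay differential systems}. \arXiv{2609.31044}.

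\bibitem[S93]{St} Stenger, F. (1993). \emph{Numerical Methods Based on Sinc and Analytic Functions}. Springer.

\bibitem[T71]{T} Tijdeman, R. (1971). \emph{On the number of zeros of general exponential polynomials}. Indag. Math. 33, 1--7.

\bibitem[WMB15]{WMB} van de Wouw, N., Michiels, W., and Besselink, B. (2015). \emph{Model reduction for delay differential equations with guaranteed stability and error bound}. Automatica 55, 132--139.

\bibitem[WSY26]{WSY} Wang, X., Su, X., and Yang, X. (2026). \emph{Balanced truncation for bilinear time-delay systems with approximate Gramians}. \arXiv{2609.06939}.

\end{thebibliography}
\end{document}
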